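# A Short Proof of the Equilibrium Classification for Digital Representatives: A Potential-Function Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the digital representative game of Chen, Huang and Luo, two team members decide how much to reveal to Generative Artificial Intelligence (GenAI) agents that act for them. The learning weight is concave, and the communication cost is convex. The main theorem on this game determines who reveals at equilibrium through ten sets of conditions, derived from piecewise best responses. We give a short, self-contained proof. The equilibria are the minimizers of one convex function, and a single inequality decides whether both members reveal, for aligned and conflicting preferences alike. As in the original analysis, the weight and cost are differentiable, and their marginal ratio diverges at full revelation. We prove that an equilibrium of the stated type always exists, and that it is the only equilibrium when this ratio is strictly increasing. An example shows that uniqueness can fail otherwise.

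## 1 Introduction

GenAI agents can stand in for people in collective decisions [7], but teaching an agent one's preferences takes effort [2]. Chen, Huang and Luo [3] modeled this trade-off as a two-member game. Their main theorem [3, Theorem 2] specifies when neither member, one member, or both members reveal information.

Their derivation first computes a best response with two sign regimes and four branches in each [3, Proposition 1]. It then determines the fixed points of the two members' responses. This raises our first question:

**Key Question 1.** *Can the equilibria be found without computing and intersecting best responses?*

They can. Once each member's choice is measured by the weight that the representative places on that member's preference, both members are minimizing the same convex function. The original theorem still has ten sets of conditions, which suggests a second question:

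**Key Question 2.** *Is there one criterion behind all ten?*

There is. Let the member farther from the GenAI's prior act alone, and test whether the other gains by starting to reveal. If not, this profile is an equilibrium. If so, a mirror comparison shows that both members reveal in every equilibrium.

Under the regularity conditions of [3], listed in Assumption 1, our contributions are as follows:

- **A Short Proof of the Full Classification:** Propositions 1 and 2 contain the entire equilibrium argument, and neither distinguishes aligned from conflicting preferences. The ten conditions then follow by evaluating one affine function (Theorem 3).
- **The Exact Role of Strictness:** The equilibrium is unique if the ratio of marginal cost to marginal weight is strictly increasing. Without strictness, the stated equilibrium still exists, and equilibria of other types can occur only when our test holds with equality.
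- **Short Proofs of Related Results:** We also recover two equilibrium properties and the outcome comparison of [3] (Proposition 4 and Theorem 5).

Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 proves the classification, and Section 5 compares outcomes. Section 6 gives two examples, and Section 7 concludes.

## 2 Related Work

**Digital Representatives.** The game and its classification are due to Chen, Huang and Luo [3], who build on the single-user model of Castro, Gao and Martin [2]. The detailed proofs for [3] are deferred to a technical report that we have not been able to consult, so our comparison is with the route described in that paper. We know of no other proof. *Our argument uses no result of [3].*

**Potential Games.** Potential functions for games were developed by Monderer and Shapley [9]. Neyman [10] showed that, for a smooth concave potential, equilibria are its maximizers. Bramoullé, Kranton and D'Amours [1] used potentials to study equilibria with inactive players. Aggregative games offer another general route to existence and uniqueness [4]. *Proposition 1 is an instance of the principle in [10], and we prove it directly.*

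**Games of Averaging.** The closest potential is that of Li et al. [8], whose players manipulate a weighted average under quadratic loss and pay no cost. After a rescaling of actions, our potential is theirs plus the communication costs. Gentil and Bhaya [5] obtained a similar potential with quadratic costs and unconstrained actions. *What we add is the reduction of the game in [3] to this form, together with the mirror comparison and the test that yield its classification.*

## 3 System Model

We recall the model of [3].

**Preferences and Representatives.** Alice ($A$) and Bob ($B$) have preferences $\theta_A,\theta_B\in\mathbb R$, and the GenAI has prior $\mu_G$. Member $m$ chooses a revelation level $\alpha_m\in[0,1]$. The expected output of that member's representative is $\lambda(\alpha_m)\theta_m+[1-\lambda(\alpha_m)]\mu_G$. The team decision $\theta_T$ is the average of the two expected outputs.

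**Definition 1 (Digital Representative Game).** The members choose their levels simultaneously, and member $m$ incurs the loss
$$L_m=(\theta_m-\theta_T)^2+c(\alpha_m).$$
A profile is a *Nash equilibrium* if neither member can lower their own loss by changing only their own level.

**Assumption 1 (Regularity).**

1. The weight $\lambda$ is continuous, strictly increasing and concave, with $\lambda(0)=0$ and $\lambda(1)=1$.
2. The cost $c$ is finite, nondecreasing and convex on $[0,1)$, with $c(0)=0$ and $c(1)=+\infty$.
3. Both are differentiable on $[0,1)$, and $c'(\alpha)/\lambda'(\alpha)\to\infty$ as $\alpha\to1$. We allow $\lambda'(0)=+\infty$, in which case the ratio at $0$ is $0$.

This makes explicit what [3] uses. Its statements involve $\lambda^{-1}$, $\lambda'$ and $c'$, and its footnote 8 invokes the limit in item 3. That limit is automatic if $c(\alpha)\to\infty$ as $\alpha\to1$. Assumption 1 is in force throughout. The next assumption is used only where we say so.

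**Assumption 2 (Strictness).** The ratio $c'/\lambda'$ is strictly increasing on $[0,1)$.

It holds, for example, whenever $c$ is strictly convex.

## 4 Game-Theoretical Analysis

Following [3], let $-m$ denote the other member, and put
$$p=\frac{c'(0)}{\lambda'(0)},\qquad d_m=\theta_m-\mu_G,\qquad \kappa=\frac{d_A}{d_B},$$
$$f_m(\alpha)=\lambda(\alpha)+\frac{2}{d_m^2}\frac{c'(\alpha)}{\lambda'(\alpha)},\qquad h_m(\alpha)=2-\frac{d_{-m}}{d_m}\lambda(\alpha).$$
Each $f_m$ is strictly increasing. Preferences are *conflicting* if $\kappa<0$ and *aligned* if $\kappa>0$.

A member with $d_m=0$ cannot affect the decision, so silence is optimal for that member. As in [3], we set this case aside and name the members so that
$$|d_A|\ge|d_B|>0 .$$

### 4.1 Potential Analysis

We describe a profile by its weights $x_m=\lambda(\alpha_m)$, and write $g=c\circ\lambda^{-1}$. Then $g'(x_m)=c'(\alpha_m)/\lambda'(\alpha_m)$ is nondecreasing, equals $p$ at $0$, and tends to infinity at $1$. In particular, $g$ is convex. In these coordinates,
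$$L_m=(d_m-t)^2+g(x_m),\qquad\text{where } t=\theta_T-\mu_G=\tfrac12(d_Ax_A+d_Bx_B).$$

On $[0,1)^2$, define the convex function
$$\Phi(x_A,x_B)=t^2+\sum_{m}\big[g(x_m)-d_m^2x_m\big].$$
Its partial derivatives are
$$\partial_m\Phi=g'(x_m)-d_m(d_m-t)=\tfrac12d_m^2\,\big[f_m(\alpha_m)-h_m(\alpha_{-m})\big].\tag{1}$$

**Proposition 1 (Equilibria as Minimizers).** *The Nash equilibria are exactly the minimizers of $\Phi$. They are also exactly the points $x\in[0,1)^2$ such that, for both members,*
$$\partial_m\Phi(x)\ge0,\quad\text{with equality if }x_m>0.\tag{2}$$
*An equilibrium exists, and it is unique under Assumption 2.*

*Proof.* The choice $x_m=1$ gives infinite loss while $x_m=0$ does not, so we may restrict play to $[0,1)^2$. The middle expression in (1) is also $\partial L_m/\partial x_m$. Hence a unilateral move by $m$ changes $L_m$ and $\Phi$ by the same amount. It follows that every minimizer is an equilibrium and that every equilibrium satisfies (2). If $x$ satisfies (2), convexity gives, for all $y\in[0,1)^2$,
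$$\Phi(y)\ge\Phi(x)+\sum_m\partial_m\Phi(x)(y_m-x_m)=\Phi(x)+\sum_m\partial_m\Phi(x)\,y_m\ge\Phi(x),\tag{3}$$
so $x$ is a minimizer.

Since $t$ is bounded and $g'\to\infty$, there is $\bar x<1$ such that $\partial_m\Phi>0$ whenever $x_m\ge\bar x$. The minimum of $\Phi$ over the compact square $[0,\bar x]^2$ is therefore global. Under Assumption 2, $\Phi$ is strictly convex, so its minimizer is unique. ∎

### 4.2 Nash Equilibrium

**Equilibrium Characterization.** First let Bob be silent. The function $\Phi(\cdot,0)$ is strictly convex because of the term $t^2$, and it increases beyond $\bar x$. It therefore has a unique minimizer $u=\lambda(a)<1$. By (1), its derivative is $\frac12d_A^2[f_A(\alpha_A)-2]$, which equals $p-d_A^2$ at zero. Thus
$$a=0\iff d_A^2\le p,\qquad\qquad a=f_A^{-1}(2)\ \text{ if }d_A^2\ge p.\tag{4}$$

Define Bob's marginal gain from starting to reveal, as a function of Alice's weight, and its value at $u$:
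$$G(x)=d_B^2-\tfrac12d_Ad_B\,x,\qquad S=G(u).$$

**Proposition 2 (A Single Test).**

1. *If $S\le p$, then $\boldsymbol\alpha=(a,0)$ is an equilibrium. If $S<p$, it is the only one.*
2. *If $S>p$, then every equilibrium satisfies $0<\alpha_m<1$ and $f_m(\alpha_m)=h_m(\alpha_{-m})$ for both members.*

*Proof.* At $(u,0)$, Alice's condition in (2) holds by the choice of $u$, and $\partial_B\Phi(u,0)=p-S$. So $(u,0)$ is a minimizer exactly when $S\le p$. If $S<p$, then (3) forces every minimizer to have second coordinate $0$, and hence to equal $(u,0)$.

Suppose $S>p$. Compare a profile in which only Bob reveals with its mirror image:
$$\Phi(0,y)-\Phi(y,0)=(d_A^2-d_B^2)\,y\,(1-y/4)\ge0 .$$
Consequently, for every $y\in[0,1)$,
$$\Phi(0,y)\ \ge\ \Phi(y,0)\ \ge\ \Phi(u,0)\ >\ \min\Phi .$$
No minimizer lies on either axis. Both conditions in (2) are therefore equalities, and (1) gives $f_m=h_m$. ∎

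This completes the equilibrium argument. It remains to express the test in the terms of [3], which names three profiles:

- **NR** (no revelation): $\boldsymbol\alpha^*=(0,0)$.
- **OPR** (one member partially reveals): $\boldsymbol\alpha^*=(f_A^{-1}(2),0)$.
- **BPR** (both partially reveal): $\boldsymbol\alpha^*=\big(f_A^{-1}(h_A(\alpha_B^*)),\,f_B^{-1}(h_B(\alpha_A^*))\big)$.

As in [3], the types are defined by these formulas. When $d_A^2=p$, the OPR and BPR formulas can reduce to $(0,0)$. Also put
$$\tilde\alpha_A=\lambda^{-1}\Big(\frac2\kappa-\frac{2p}{d_Ad_B}\Big),$$
which is defined in every row of the table below that uses it.

**Theorem 3 (Equilibrium Classification; [3, Theorem 2]).** *Let Assumption 1 hold and let $|d_A|\ge|d_B|>0$. In each row below, the game has a Nash equilibrium of the stated type. Under Assumption 2, it is the only equilibrium. Without Assumption 2, every equilibrium has the stated type provided that $S\ne p$.*

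*For conflicting preferences, $\kappa\le-1$:*

| Row | Conditions | Type |
|---|---|---|
| 1 | $d_A^2<p$ and $d_B^2<p$ | NR |
| 2 | $d_A^2\ge p$ and $d_B^2(1-\frac\kappa2)\le p$ | OPR |
| 3 | $d_A^2\ge p$, $\ d_B^2<p<d_B^2(1-\frac\kappa2)$, and $f_A^{-1}(2)\le\tilde\alpha_A$ | OPR |
| 4 | $d_A^2\ge p$ and $d_B^2\ge p$ | BPR |
| 5 | $d_A^2\ge p$, $\ d_B^2<p<d_B^2(1-\frac\kappa2)$, and $f_A^{-1}(2)>\tilde\alpha_A$ | BPR |

*For aligned preferences, $\kappa\ge1$:*

| Row | Conditions | Type |
|---|---|---|
| 6 | $d_A^2\le p$ and $d_B^2\le p$ | NR |
| 7 | $d_A^2>p$ and $d_B^2\le p$ | OPR |
| 8 | $d_A^2>p$, $\ d_B^2(1-\frac\kappa2)<p<d_B^2$, and $f_A^{-1}(2)\ge\tilde\alpha_A$ | OPR |
| 9 | $d_A^2(1-\frac1{2\kappa})\ge p$ and $d_B^2(1-\frac\kappa2)\ge p$ | BPR |
| 10 | $d_A^2>p$, $\ d_B^2(1-\frac\kappa2)<p<d_B^2$, and $f_A^{-1}(2)<\tilde\alpha_A$ | BPR |

*Proof.* By Propositions 1 and 2, it suffices to compare $S=G(u)$ with $p$. The affine function $G$ is strictly increasing if $\kappa<0$ and strictly decreasing if $\kappa>0$. The table's thresholds are its landmarks:
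$$G(0)=d_B^2,\qquad G(1)=d_B^2\big(1-\tfrac\kappa2\big),\qquad G(\lambda(\tilde\alpha_A))=p .$$

In rows 1 and 6, we have $a=0$ and $S=G(0)\le p$, which gives NR. In all other rows, $d_A^2\ge p$, so $a=f_A^{-1}(2)$ by (4).

- In rows 2 and 7, $G\le p$ on $[0,1]$. Thus $S\le p$, which gives OPR.
- In rows 3, 5, 8 and 10, $G$ crosses $p$ inside $(0,1)$, at $\lambda(\tilde\alpha_A)$. By monotonicity, $S\le p$ in rows 3 and 8, which gives OPR. Likewise, $S>p$ in rows 5 and 10, which gives BPR.
- In rows 4 and 9, $G>p$ on $(0,1)$. Thus $S>p$ if $u>0$, which gives BPR. By (4), $u=0$ occurs only in row 4 with $d_A^2=d_B^2=p$. There $S=p$, and the equilibrium $(0,0)$ satisfies the BPR formula because $f_m(0)=2=h_m(0)$. ∎

The ten rows thus record where one line lies relative to the level $p$. They cover all parameters, because the first condition of row 9 follows from the second: its left side equals $G(1)+d_A^2-d_B^2$.

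**Equilibrium Properties.** The same formulas give two further findings of [3], namely its Proposition 5 and the third part of its Proposition 4. We state the latter for fixed $|d_A|$ and $|d_B|$.

**Proposition 4 (Diversity and Conflict).**

1. *If $|d_A|>|d_B|$, every equilibrium has $\alpha_A^*\ge\alpha_B^*$. If $|d_A|=|d_B|$ and Assumption 2 holds, then $\alpha_A^*=\alpha_B^*$.*
2. *Fix $|d_A|$ and $|d_B|$. Let $\boldsymbol\alpha^+$ be an equilibrium for aligned preferences and $\boldsymbol\alpha^-$ one for conflicting preferences. Then $\alpha_m^-\ge\alpha_m^+$ for both members, strictly if both coordinates of $\boldsymbol\alpha^+$ are positive.*

*Proof.* The general form of the mirror comparison is
$$\Phi(x_B,x_A)-\Phi(x_A,x_B)=(d_A^2-d_B^2)(x_A-x_B)\Big(1-\frac{x_A+x_B}4\Big).$$
The left side is nonnegative at a minimizer, so $x_A\ge x_B$ when $d_A^2>d_B^2$. When $d_A^2=d_B^2$, the mirror image is also a minimizer, and uniqueness gives $x_A=x_B$.

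For part 2, we may assume $\alpha_m^+>0$. Both games have the same $f_m$, while $h_m\le2$ in the aligned game and $h_m\ge2$ in the conflicting game. By (1) and (2),
$$f_m(\alpha_m^+)\le2\le f_m(\alpha_m^-).$$
The first inequality is strict if $\alpha_{-m}^+>0$. The claim follows since $f_m$ is strictly increasing. ∎

## 5 Equilibrium Outcomes of Digital Representatives

### 5.1 Baseline

In the baseline of [3], each member pays a fixed cost $C$ to participate directly, and the decision is $\theta_T^0=(\theta_A+\theta_B)/2$. Write $e_T=\sum_m(\theta_m-\theta_T)^2$ for the team preference loss and $L_T=L_A+L_B$ for the team total loss. Their baseline values are $e_T^0=(\theta_A-\theta_B)^2/2$ and $L_T^0=e_T^0+2C$.

### 5.2 Outcome Comparison

For completeness, we also prove the second theorem of [3].

**Theorem 5 (Outcome Comparison; [3, Theorem 6]).** *At an equilibrium with weights $x_m^*$, let*
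$$\Delta=\tfrac12\big[(1-x_A^*)d_A+(1-x_B^*)d_B\big].$$

1. *The decision gap is $|\theta_T^*-\theta_T^0|=|\Delta|$.*
2. *We have $e_T^*\ge e_T^0$, with equality exactly when $\kappa=-(1-x_B^*)/(1-x_A^*)$.*
3. *We have $L_T^*\le L_T^0$ exactly when $C\ge\Delta^2+\frac12[c(\alpha_A^*)+c(\alpha_B^*)]$.*

*Proof.* Subtraction gives $\theta_T^0-\theta_T^*=\Delta$. Expanding the squares around the mean $\theta_T^0$ gives $e_T^*=e_T^0+2\Delta^2$. Adding the costs gives $L_T^*-L_T^0=2\Delta^2+c(\alpha_A^*)+c(\alpha_B^*)-2C$. The three claims follow. ∎

This proof does not use the ordering of $|d_A|$ and $|d_B|$. Setting the weights of silent members to zero in part 2 yields the four equality cases listed in [3].

## 6 Numerical Results

**Logarithmic Cost.** Take $\lambda(\alpha)=\alpha$, $c(\alpha)=-\ln(1-\alpha)$ and $d_A=3$, as in the simulations of [3]. Then $p=1$, Assumption 2 holds, and $a=(9-\sqrt{17})/6$. For $0<|d_B|\le3$, Proposition 2 shows that Bob is silent exactly when $d_B^2-\frac32ad_B\le1$, that is,
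$$-0.562\approx\frac{3-\sqrt{17}}2\ \le\ d_B\ \le\ \frac{3+\sqrt{17}}4\approx1.781 .$$
This agrees with the approximate range $(-0.5,1.75)$ reported in [3].

**Failure of Uniqueness.** Take $\lambda(\alpha)=\alpha$ and
$$c(\alpha)=\begin{cases}\alpha,&0\le\alpha\le\frac12,\\[2pt] \frac12-\frac12\ln(2-2\alpha),&\frac12\le\alpha<1.\end{cases}$$
Assumption 1 holds with $p=1$, but Assumption 2 fails. Let $d_A=d_B=2/\sqrt3$. On $[0,\frac12]^2$, both partial derivatives of $\Phi$ equal $\frac23(x_A+x_B-\frac12)$. Every profile with $\alpha_A+\alpha_B=\frac12$ is therefore an equilibrium.

Here $S=p$ and row 8 applies. The OPR profile $(\frac12,0)$ is an equilibrium, as Theorem 3 asserts, but so is the BPR profile $(\frac14,\frac14)$. Thus the uniqueness implicit in the wording of [3] requires some strictness in its convexity assumptions.

## 7 Conclusion

The equilibrium classification of the digital representative game follows from one convex potential, one derivative test, and one mirror comparison. Under Assumption 1, these establish every row of the original theorem, and Assumption 2 adds uniqueness.

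The proof of Proposition 1 applies unchanged to $n$ members with individual weights and costs. One takes $t=\frac1n\sum_md_mx_m$ and $\Phi=t^2+\sum_m[g_m(x_m)-\frac2nd_m^2x_m]$. The mirror comparison does use a common $g$, and we do not classify who reveals in such heterogeneous teams.
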